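# Optimal Max-Product Fixed Points by Scheduling Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarlow, Givoni, Zemel and Frey (2011) proved that max-product belief propagation (MP) reaches an optimal fixed point on pairwise binary submodular energies, provided that its schedule and its damping are both chosen adaptively.

We remove the damping and enlarge the class of energies. Suppose that the linear programming relaxation of a binary energy is tight, and that each factor is submodular up to an exchange of labels, which may differ between factors. Then undamped MP, started from zero, has optimal beliefs after at most one update per message, and it keeps them under every later schedule. This covers submodular factors of any order and all pairwise energies with a tight relaxation. The order of updates is computed from the relaxation. For graph cut energies we give a second undamped schedule, which never reads a potential and runs in strongly polynomial time. We also show that the first result fails for every other type of binary factor, and for three labels, even with damping.

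## 1 Introduction

Max-product belief propagation is a standard heuristic for maximum a posteriori (MAP) inference. On graphs with cycles it can settle on a wrong assignment, even when graph cuts solves the problem exactly (Kulesza & Pereira, 2008). Tarlow et al. (2011) showed that this failure is avoidable. Their Augmenting Paths Max-Product (APMP) converges to an optimal fixed point on every pairwise binary submodular energy in canonical form.

APMP controls the messages closely. It computes residual capacities, finds an augmenting path, and chooses damping coefficients that make the messages change by the bottleneck capacity. This leaves open whether the ordinary, undamped update can do the same work. Its authors also raise the question of high order, nonsubmodular and multilabel energies.

We address both questions. In all of our results, MP runs on the given factors and starts from zero messages.

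1. **A larger class, in one sweep (Theorem 1).** Call a binary factor *switchable* if it becomes submodular when the two labels of some of its variables are exchanged. If all factors are switchable and the linear programming (LP) relaxation is tight, then one undamped sweep in a suitable order makes the beliefs optimal permanently. If the LP optimum is unique, repeating that sweep reaches an optimal fixed point in finitely many steps.

2. **A scheduler that sees only labels (Theorem 2).** For the energies treated by APMP, an undamped schedule can be chosen from the graph and the decoded labels alone. With $N$ variables and edge set $\mathcal E$, it finds a MAP assignment within $N+2N^2|\mathcal E|$ updates. Every fair continuation reaches an optimal fixed point.

3. **Limits (Theorem 3).** No undamped schedule works for all energies on a given graph, already for $K_6$. No further type of binary factor can be admitted in Theorem 1. There is also a pairwise submodular energy with three labels on which every choice of schedule and damping fails.

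The order in Theorem 1 is obtained by solving linear programs, so that theorem describes what scheduling can achieve and does not give a faster solver. In Theorem 2 there is no precomputation, and MP performs all of the arithmetic on the potentials.

## 2 Background and Notation

**Binary Energies:** We minimize
$$E(x)=\sum_a\theta_a(x_{\partial a}),\qquad x\in\{0,1\}^N .$$
Each factor $a$ has a scope $\partial a$ and a real-valued potential $\theta_a$. Unary potentials count as factors, and every variable lies in some factor. We identify an assignment with the set of variables labeled 1, and write $w(Y)=\sum_{j\in Y}w_j$. Polynomial time refers to rational potentials given as tables.

A function $\psi$ is *submodular* if $\psi(Y\cup Z)+\psi(Y\cap Z)\le\psi(Y)+\psi(Z)$ for all $Y,Z$.

**Definition 1.** A function is *switchable* if it becomes submodular after the labels 0 and 1 are exchanged on some subset of its variables.

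Every function of at most two variables is switchable. Switchability is preserved by exchanging labels and by adding affine functions. The subset may vary from factor to factor, so a sum of switchable factors need not be switchable.

### 2.1 Max-Product Belief Propagation

We work in min-sum form and represent a binary message by its value at 1 minus its value at 0. Given factor-to-variable messages $m_{a\to i}$, put
$$n_{j\to a}=\sum_{a'\ne a}m_{a'\to j},\qquad b_j=\sum_a m_{a\to j}.$$
The *decoded label* $\hat x_j$ is 0 if the belief $b_j$ is positive, and 1 otherwise. An *undamped update* replaces $m_{a\to i}$ by
$$T_{a\to i}(m)=\min_{Y\ni i}\Big[\theta_a(Y)+\sum_{j\in Y\setminus i}n_{j\to a}\Big]-\min_{Y\not\ni i}\Big[\theta_a(Y)+\sum_{j\in Y}n_{j\to a}\Big],\tag{1}$$
where $Y\subseteq\partial a$. A *damped update* replaces a message by a convex combination of its old value and its undamped update.

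As in APMP, all messages start at zero, including those from unary factors. A *schedule* selects, at each step, a set of messages to update simultaneously. It is *fair* if it selects every message infinitely often. A fixed point of $T$ is *optimal* if $\hat x$ minimizes $E$.

Exchanging the labels of a variable throughout the model only negates the messages into and out of that variable. We use this freely to make a given assignment all zero.

### 2.2 The LP Relaxation

The relaxation minimizes $\sum_a\sum_Y\theta_a(Y)\tau_a(Y)$ over distributions $\tau_a$ and numbers $\tau_j\ge0$, subject to $\sum_{Y\ni j}\tau_a(Y)=\tau_j$ for $j\in\partial a$. It is *tight* if its value is $\min E$. In that case, fix a MAP assignment $x^*$. We call $j$ *determined* if $\tau_j=x_j^*$ in every optimal LP solution.

**Definition 2.** Exchange labels so that $x^*=0$. A *certificate* for $x^*$ is a vector $\lambda=(\lambda_{a,j})_{j\in\partial a}$ such that
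$$g_a(Y):=\theta_a(Y)-\theta_a(\emptyset)-\sum_{j\in Y}\lambda_{a,j}\ge0,\qquad \beta_j:=\sum_a\lambda_{a,j}\ge0$$
for all $a,Y,j$.

A certificate proves that $x^*$ is optimal, because $E(Y)-E(\emptyset)=\sum_ag_a(Y\cap\partial a)+\beta(Y)$.

We use two classical facts.

* **Strict complementarity** (Goldman & Tucker, 1956). An LP that has an optimum has an optimal dual solution with the following property. The dual constraint of a nonnegative primal variable is slack whenever that variable vanishes in all primal optima.
* **Threshold rounding** (Lovász, 1983). Among distributions with marginals $\tau$, the expectation of a submodular function is minimized by the law of $\{j:\tau_j>\xi\}$, with $\xi$ uniform on $[0,1]$. In particular, the convex envelope of the function is affine on each region where the order of the coordinates is fixed.

### 2.3 Graph Cuts

A *graph cut energy* on a simple graph with edge set $\mathcal E$ is
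$$E(x)=\sum_ih_ix_i+\sum_{ij\in\mathcal E}\big[c_{ij}(1-x_i)x_j+c_{ji}x_i(1-x_j)\big],\qquad c_{ij},c_{ji}\ge0,$$
with one factor per node and one per edge. This is the canonical form assumed by APMP. Write $m_{i\to j}$ for the message from factor $ij$ to $j$, and $[z]_l^u=\max(l,\min(u,z))$. Once the unary messages have been sent, (1) reads
$$m_{i\to j}\leftarrow\Big[h_i+\sum_{k\ne j}m_{k\to i}\Big]_{-c_{ji}}^{c_{ij}}.\tag{2}$$

A *flow* is a vector with $f_{ij}=-f_{ji}$ and nonnegative residual capacities $r_{ij}=c_{ij}-f_{ij}$. Its *excess* at $i$ is $e_i=h_i+\sum_kf_{ki}$. In terms of $\delta_{i\to j}=m_{i\to j}-f_{ij}$, the update and the belief become
$$\delta_{i\to j}\leftarrow\Big[e_i+\sum_{k\ne j}\delta_{k\to i}\Big]_{-r_{ji}}^{r_{ij}},\qquad b_i=e_i+\sum_k\delta_{k\to i}.\tag{3}$$

## 3 Two Undamped Schedules

Both algorithms keep the two-phase design of APMP. Phase 1 brings the messages into a region where reinforcement around cycles is harmless. Phase 2 lets them converge there.

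### 3.1 Phase 1 of Ordered Max-Product

Ordered Max-Product (OMP) applies to switchable factors with a tight relaxation. Fix a MAP assignment and exchange labels so that $x^*=0$.

Given a certificate, call $Y$ a *zero set* of $a$ if $g_a(Y)=0$. For distinct $i,j\in\partial a$, say that *$j$ forces $i$ in $a$* if every zero set of $a$ containing $j$ also contains $i$.

**Algorithm 1 (OMP, Phase 1).**

1. Find a certificate with $\beta_j>0$ at every determined variable.
2. Among certificates with this same $\beta$, choose $\lambda$ minimizing $\sum_{a,j}|\lambda_{a,j}|$.
3. Form a digraph on $\Pi=\{(a,i):\lambda_{a,i}>0\}$. It has an arc from $(a',j)$ to $(a,i)$ whenever $j$ forces $i$ in $a$ and $\lambda_{a,j}<0$.
4. Update the messages indexed by $\Pi$, once each, in a topological order of this digraph.

The certificate determines only the order. It is never added to a message or a potential.

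### 3.2 Phase 1 of Forest Max-Product

Forest Max-Product (FMP) applies to graph cut energies. To *calibrate* a tree is to update its messages from the leaves to a root and back, holding all other messages fixed. Afterwards every message on the tree satisfies (2) with equality.

The scheduler maintains a spanning forest $\mathcal F$ and a set $R$ of nodes. It also marks each of the two arcs of every edge as open or closed. Let $\ell(v)$ be the number of arcs on a shortest open path from $R$ to $v$, or $\infty$ if there is none.

**Algorithm 2 (FMP, Phase 1).**

1. Send all unary messages. Let $\mathcal F$ have no edges, put $R=\{i:\hat x_i=0\}$, and open all arcs.
2. Stop if no node with label 1 has finite $\ell$. Otherwise choose a node $q$ with label 1 and least $\ell(q)$, and an open arc $(p,q)$ with $\ell(p)=\ell(q)-1$.
3. Add $pq$ to $\mathcal F$, open $(q,p)$, and calibrate the tree containing $pq$.
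4. For each edge $uv$ of this tree with $\hat x_u=0$ and $\hat x_v=1$, delete $uv$ from $\mathcal F$ and close $(u,v)$. Remove all nodes with label 1 from $R$. Return to step 2.

A *round* consists of steps 2–4. Between rounds, the label is constant on each tree, and both arcs of every forest edge are open. By the choice of $q$, the node $p$ has label 0, so step 3 joins two different trees. The scheduler reads only the graph and $\hat x$.

### 3.3 Phase 2

After FMP, run any fair undamped schedule. Do the same after OMP if the LP optimum is unique. If it is not unique, first update, one at a time, messages that an update would decrease (in the labeling where $x^*=0$), until none remains. Then run any fair undamped schedule.

## 4 Phase 1 Analysis

### 4.1 Ordered Max-Product

APMP uses damping to make the messages equal to a dual solution. We aim only for the inequality $m\ge\lambda$, so an update is free to overshoot.

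**Lemma 1 (An Order Exists).** *Steps 1–3 of Algorithm 1 can be carried out in polynomial time, and the resulting digraph is acyclic.*

*Proof.* The dual LP maximizes $\sum_az_a$ subject to $\theta_a(Y)-z_a-\sum_{j\in Y}\lambda_{a,j}\ge0$ and $\sum_a\lambda_{a,j}\ge0$. Since $x^*=0$ is an optimal primal solution, complementary slackness gives $z_a=\theta_a(\emptyset)$ in every dual optimum. Dual optima are therefore certificates. Strict complementarity supplies one with $\beta_j>0$ at all determined variables. To compute one, maximize $\min(\beta_j,1)$ over certificates for each $j$, and average the results. Step 2 is another LP, and step 3 is read from the tables.

Suppose that $(a_1,i_1),\dots,(a_k,i_k)$ is a directed cycle, with indices taken modulo $k$. For each $s$, lower $\lambda_{a_s,i_s}$ by $\varepsilon$ and raise $\lambda_{a_s,i_{s-1}}$ by $\varepsilon$. Together these changes preserve $\beta$.

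The $s$th change adds $\varepsilon(\mathbf 1[i_s\in Y]-\mathbf 1[i_{s-1}\in Y])$ to $g_{a_s}(Y)$. This is nonnegative on the original zero sets, because $i_{s-1}$ forces $i_s$. All other sets have slack, so for small $\varepsilon>0$ we still have a certificate. We have lowered only positive entries and raised only negative ones, which contradicts step 2. ∎

For a fixed factor $a$, put $w_j=n_{j\to a}+\lambda_{a,j}$. Substituting the definition of $g_a$ into (1) gives
$$T_{a\to i}(m)-\lambda_{a,i}=\min_{Y\ni i}\big[g_a(Y)+w(Y\setminus i)\big]-\min_{Y\not\ni i}\big[g_a(Y)+w(Y)\big].\tag{4}$$

**Lemma 2 (Only Forcing Inputs Matter).** *Let $\theta_a$ be switchable. If $w_j\ge0$ for every $j$ that forces $i$ in $a$, then $T_{a\to i}(m)\ge\lambda_{a,i}$.*

*Proof.* Let $D$ be a set of variables whose exchange makes $g_a$ submodular. Exchanging all labels preserves submodularity, so we may assume $i\notin D$. Define $Y\wedge Z$ as intersection outside $D$ and union inside $D$, and define $Y\vee Z$ the other way round. Then
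$$g_a(Y\wedge Z)+g_a(Y\vee Z)\le g_a(Y)+g_a(Z).\tag{5}$$
Since $g_a\ge0$, the zero sets are closed under $\vee$.

Let $Z$ be the join of all zero sets that omit $i$. One of them is $\emptyset$, so $Z\cap D=\emptyset$. Outside $D$, the set $Z$ is their union. Hence $i\notin Z$, and every $j\ne i$ outside $D\cup Z$ forces $i$.

Take any $Y\ni i$ and put $Y'=Y\wedge Z=Y\cap(D\cup Z)$. Then $i\notin Y'$, and (5) gives $g_a(Y')\le g_a(Y)$. Every element of $Y\setminus Y'$ other than $i$ forces $i$, so $w(Y')\le w(Y\setminus i)$. The second minimum in (4) is therefore at most the first. ∎

**Lemma 3 (One Sweep).** *At the end of Algorithm 1, $m\ge\lambda$.*

*Proof.* We show by induction that each updated message satisfies $m_{a\to i}\ge\lambda_{a,i}>0$. In particular, all messages remain nonnegative.

Consider the update of $(a,i)$, and let $j$ force $i$ in $a$. If $\lambda_{a,j}\ge0$, then $w_j\ge0$ because $n_{j\to a}\ge0$. If $\lambda_{a,j}<0$, then every $(a',j)\in\Pi$ has already been updated, and every $(a',j)\notin\Pi$ has $m_{a'\to j}=0\ge\lambda_{a',j}$. Thus $w_j\ge\beta_j\ge0$. Lemma 2 completes the induction.

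The messages outside $\Pi$ are zero and satisfy $m\ge\lambda$ throughout. ∎

### 4.2 Forest Max-Product

FMP stores no flow. The next lemma shows that each round nevertheless performs an augmentation.

**Lemma 4 (Calibration Pushes Flow).** *Whenever Algorithm 2 reaches step 2, there is a flow $f$ with the following properties.*

1. *On edges outside $\mathcal F$, both values of $\delta$ are zero. Every closed arc has residual capacity zero.*
2. *Every tree of $\mathcal F$ is calibrated and has at most one node of nonzero excess.*
3. *$R=\{i:e_i>0\}$, and a tree has label 0 exactly when it meets $R$.*
4. *$\delta\ge0$ on trees with label 0, and $\delta\le0$ on trees with label 1.*

*Proof.* Initially take $f=0$. Now consider a round. Let $\rho$ be the node of positive excess in the tree of $p$. Let $\sigma$ be the node of negative excess in the tree of $q$, or $q$ itself if there is none.

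Along the path from $\rho$ to $\sigma$ in the merged tree, increase $f$ by the minimum of $e_\rho$, $-e_\sigma$ and the residual capacities on the path. From now on $e$, $r$ and $\delta$ refer to this new flow. Either $e_\rho=0$, or $e_\sigma=0$, or some arc of the path has residual capacity zero.

If $e_\rho>0$, let $U$ be the set of nodes reachable from $\rho$ along tree arcs of positive residual capacity. Otherwise let $U=\emptyset$. Then $U$ contains no negative excess, and the rest of the tree contains no positive excess.

After calibration, (3) holds with equality on the tree, and the edges outside the tree contribute zero. By induction from the leaves, $\delta_{i\to j}\le0$ whenever the side of $i$ contains no positive excess.

Let $uv$ be a tree edge with $u\in U$ and $v\notin U$, so that $r_{uv}=0$. Then $-r_{uv}\le\delta_{v\to u}\le0$, which gives $\delta_{v\to u}=0$. Thus all values of $\delta$ entering $U$ vanish. A second induction shows that all values sent by nodes of $U$ are nonnegative. Hence $0\le\delta_{u\to v}\le r_{uv}=0$. So $\delta$ vanishes in both directions on every edge leaving $U$.

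Inside $U$, the values directed towards $\rho$ are zero. The belief at $v\in U$ is then the minimum of $e_\rho$ and the residual capacities on the path from $\rho$ to $v$, which is positive. In the rest of the tree, all values of $\delta$ and all beliefs are nonpositive.

The nodes of the tree with label 0 are therefore exactly those of $U$. Step 4 deletes exactly the edges leaving $U$, and it keeps $\rho$ in $R$ exactly when $e_\rho>0$. The flow and the messages outside the tree have not changed, so all four properties hold again. ∎

Step 2 is the pivot rule that Goldfarb and Hao (1990) introduced for the network simplex method. The next bound is theirs. We include a proof for our setting.

**Lemma 5 (Number of Rounds).** *Algorithm 2 stops after at most $(N-1)|\mathcal E|$ rounds.*

*Proof.* The distances $\ell$ never decrease. Shrinking $R$ and closing arcs cannot decrease them, and neither can opening $(q,p)$ when $\ell(p)<\ell(q)$.

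Suppose an edge enters $\mathcal F$ as the arc $(v,w)$, with $\ell(v)=k$ and $\ell(w)=k+1$. We claim that at its next entry both endpoints have distance greater than $k$. Since $0\le k\le N-2$, this proves the lemma.

If the claim fails, then $\ell(v)=k$ until the next entry, and that entry is again as $(v,w)$. This arc must then be open. So the deletion in between closed $(w,v)$, and $w$ had label 0 at that moment.

While the edge is in $\mathcal F$, let $W$ be the component of $w$ in $\mathcal F-vw$. We show that all nodes of $W$ have distance greater than $k$. This holds at entry, when $W$ is a tree with label 1. Later, $W$ can grow only in a round with $p\in W$ or $q\in W$.

* If $p\in W$, the added nodes had label 1, so their distances are at least $\ell(q)>\ell(p)>k$.
* If $q\in W$, then $v$ lies in the tree of $q$ and has label 1. But $\ell(v)=k<\ell(q)$, contrary to the choice of $q$.

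Just after the deletion, the tree of $w$ lies in $W$ and has label 0. By Lemma 4 it contains a node of $R$, which has distance zero. This is a contradiction. ∎

## 5 Phase 2 Analysis

Let $\lambda$ be a certificate for $x^*=0$, and suppose that $d=m-\lambda\ge0$. Then every $w_j$ in (4) is nonnegative, so the second minimum there is zero. An update replaces $d_{a,i}$ by
$$\Phi_{a,i}(d)=\min_{Y\ni i}\Big[g_a(Y)+\sum_{j\in Y\setminus i}\Big(\beta_j+\sum_{a'\ne a}d_{a',j}\Big)\Big].\tag{6}$$
The map $\Phi$ is monotone and concave, and $0\le\Phi_{a,i}(d)\le g_a(\{i\})$.

**Lemma 6 (Convergence Above a Certificate).** *Start undamped MP at any $d\ge0$.*

1. *Under every schedule, $d\ge0$ and $b\ge\beta$ hold at all times, and only finitely many message vectors occur.*
2. *If $\Phi(d)\ge d$, then the messages never decrease, and every fair schedule reaches a fixed point in finitely many steps. If $\Phi(d)\le d$, the same holds with messages that never increase.*
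3. *If all $\beta_j$ are positive, then $\Phi$ has exactly one nonnegative fixed point, and every fair schedule reaches it in finitely many steps.*

*Proof.* (1) Nonnegativity follows from (6), and $b_j=\beta_j+\sum_ad_{a,j}$. Every value that occurs is a nonnegative integer combination of finitely many nonnegative numbers: the $g_a(Y)$, the $\beta_j$, and the initial entries of $d$. The values are bounded, and only finitely many such combinations lie below a given bound.

(2) Suppose $\Phi(d)\ge d$, and let $d'$ be the result of one step. Then $d\le d'\le\Phi(d)\le\Phi(d')$, so the hypothesis persists. By (1) the sequence is eventually constant. By fairness its final value is a fixed point. The other case is symmetric.

(3) If $g_a(\{i\})=0$, then $\Phi_{a,i}$ vanishes identically. At every other coordinate $\Phi_{a,i}(0)>0$, because each $Y\ne\{i\}$ contributes some $\beta_j>0$. All nonnegative fixed points therefore have the same support. Uniqueness is trivial if this support is empty.

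Otherwise, let $d,d'$ be two such fixed points, and let $t>0$ be largest with $d\ge td'$. If $t<1$, then on the support
$$d=\Phi(d)\ge\Phi(td')\ge td'+(1-t)\Phi(0)>td',$$
contrary to the choice of $t$. Hence $d\ge d'$, and by symmetry $d=d'$.

Finally, apply the same sequence of updates starting from $0$ and from a large constant vector. By (2), both runs reach the unique fixed point. By monotonicity, the given run lies between them. ∎

The two main results follow.

**Theorem 1 (Optimality of OMP).** *Let $E$ be a binary energy with switchable factors and a tight LP relaxation, and let $x^*$ be a MAP assignment. From $E$ and $x^*$ one can compute in polynomial time an ordering of the messages with the following properties. Start from zero and update each message once, undamped, in this order.*

1. *From then on, under every schedule, $x_i^*$ minimizes the belief at every variable $i$. It is the only minimizer if $i$ is determined.*
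2. *If the LP optimum is unique, every fair undamped continuation reaches the same optimal fixed point in finitely many steps. In particular, repeating the ordering does so.*
3. *Whether or not the LP optimum is unique, Phase 2 reaches a fixed point in finitely many steps.*

*Proof.* Take the order of Algorithm 1, followed by the remaining messages in any order. It exists and is computable by Lemma 1. Lemmas 3 and 6(1) give $b\ge\beta\ge0$ from the end of Algorithm 1 onwards, with $\beta_i>0$ at determined variables. This proves the first claim.

If the LP optimum is unique, every variable is determined, and Lemma 6(3) gives the second claim.

For the third, the decreasing updates terminate by Lemma 6(1). At that point $\Phi(d)\ge d$, and Lemma 6(2) applies. ∎

**Corollary 1.** *OMP reaches an optimal fixed point on*

* *every binary energy with submodular factors of any order, with or without ties, and*
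* *every pairwise binary energy whose LP optimum is unique and integral.*

*In both cases $\hat x$ is a MAP assignment from the end of the first sweep onwards.*

*Proof.* The second case is immediate. In the first, apply threshold rounding to an optimal LP solution, using one threshold for all factors. The expected energy is at most the LP value. So the relaxation is tight, and the rounded assignment is almost surely a minimizer.

The minimizers of $E$ are closed under union. Let $x^*$ be the largest one. The rounded assignment is almost surely contained in $x^*$, so every $j$ with $x_j^*=0$ is determined. Ties are decoded as 1, so $\hat x=x^*$. ∎

**Theorem 2 (Optimality of FMP).** *On every graph cut energy, Phase 1 of FMP ends after at most $N+2N^2|\mathcal E|$ undamped updates, and $\hat x$ is then a MAP assignment. Every fair undamped continuation keeps $\hat x$ unchanged and reaches an optimal fixed point in finitely many steps.*

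*Proof.* A round uses at most $2(N-1)$ updates, so the count follows from Lemma 5.

At termination, every node with label 0 is joined to $R$ in $\mathcal F$ and so has finite distance. Every arc from label 0 to label 1 is therefore closed. It has residual capacity zero under the flow $f$ of Lemma 4.

Let $\lambda$ equal $h_i$ on the unary message into $i$, and $f_{ij}$ on the message $i\to j$. Subtracting the corresponding linear terms turns each unary potential into zero and each pairwise potential into
$$r_{ij}(1-x_i)x_j+r_{ji}x_i(1-x_j).$$
This is nonnegative and vanishes at $\hat x$. The entries of $\lambda$ at $i$ sum to $e_i$, which is nonnegative if $\hat x_i=0$ and nonpositive if $\hat x_i=1$. After exchanging labels wherever $\hat x_i=1$, the vector $\lambda$ is thus a certificate. In particular, $\hat x$ is optimal.

In the exchanged labeling, Lemma 4 gives $d\ge0$, with $d=0$ outside the forest. On the forest, $\Phi(d)=d$ by calibration. Hence $\Phi(d)\ge d$, and Lemma 6(2) applies. Each belief can move only in favor of its current label, so $\hat x$ does not change. ∎

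## 6 Convergence Guarantees and Their Limits

FMP needs one breadth-first search per round. On a connected graph, Phase 1 therefore takes $O(N|\mathcal E|^2)$ operations, the bound stated for APMP with shortest augmenting paths.

Both algorithms decode correctly before Phase 2 begins, but the exact fixed point can take longer to reach. Suppose the potentials are integers and each varies over a range of at most $C$. By (1), undamped messages are integers in $[-C,C]$. If Phase 2 performs the decreasing updates first, it consists of two monotone stages, and each message changes at most $4C$ times.

Linear dependence on $C$ is unavoidable, as the single loop example of Tarlow et al. (2011) shows. Take a triangle with all capacities $C$ and $h=(1,0,0)$. At a fixed point $m_{1\to2}=[1+m_{1\to2}]_{-C}^{C}$, so $m_{1\to2}=C$. Any step, damped or not, raises the largest pairwise message by at most 1.

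The next theorem shows which hypotheses cannot be dropped. Its proof is in the supplementary material. For ordered labels, submodularity is defined with coordinatewise maximum and minimum.

**Theorem 3 (Limits of Scheduling).** *Start MP from zero messages.*

1. *For every fixed undamped schedule on the factor graph of $K_6$, there is a graph cut energy with a unique MAP assignment that the schedule never decodes.*
2. *Let $\psi$ be a function of binary variables that is not switchable. There is an energy, consisting of one factor $\psi+(\text{affine function})$ and of pairwise factors, whose LP optimum is unique and integral, but on which at least three beliefs remain tied forever under every schedule and damping.*
3. *There is an energy with pairwise submodular factors on six variables, each with at most three ordered labels, and with a unique MAP assignment $x^*$, such that the following holds under every schedule and damping. At four of the variables, $x_v^*$ is never the unique minimizer of the belief. If the run converges to a fixed point, $x_v^*$ is not a minimizer there.*

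By part 2, the switchable functions are the largest class for which Theorem 1 holds, among classes that contain the pairwise functions and are closed under adding affine functions.

Like Theorem 1, parts 2 and 3 concern MP on the factors as given. They do not exclude rewriting the potentials before running MP.

## 7 Related Work

The closest work is that of Tarlow et al. (2011). We take from it the two phases and the correspondence between messages and flows. Theorem 2 obtains its optimality guarantee without damping and without access to capacities. Theorem 1 extends the guarantee to high order and nonsubmodular energies.

The existence of optimal fixed points is related to earlier results on zero-temperature free energies (Weiss, Yanover & Meltzer, 2007; Chertkov, 2008). Reaching one is a separate problem. Perugini and Ricci-Tersenghi (2018) found that natural initializations can miss the ground state of the random field Ising model. They used the monotonicity of the updates, as we do in Lemma 6, to search heuristically among fixed points.

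LP tightness is known to make MP exact for matchings (Sanghavi, 2007) and for related problems (Park & Shin, 2014). Those results need no special schedule, but the criterion of Park and Shin requires each variable to lie in at most two non-unary factors. We place no restriction on degrees. Tree-reweighted max-product is also exact on binary submodular energies at weak tree agreement (Kolmogorov & Wainwright, 2005), but it has different updates and fixed points.

Several of our tools are borrowed. Calibrating one tree at a time follows the tree-based view of MP of Wainwright, Jaakkola and Willsky (2004). The pivot rule is that of Goldfarb and Hao (1990); see also Goldberg, Grigoriadis and Tarjan (1991). Forests with one node of excess per tree appear in the pseudoflow algorithm (Hochbaum, 2008). Forcing is the dependence relation of submodular flow theory (Fujishige, 2005). Lemma 6(3) uses the standard uniqueness argument for monotone concave maps (Krasnosel'skii, 1964).

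Schlesinger (2007) studied energies made submodular by one global relabeling, whereas our exchange varies between factors. The envelope argument in Lemma 7 is related to the bisubmodular view of roof duality (Kolmogorov, 2012).

## 8 Conclusions

Damping is not needed for the optimality of MP on binary submodular energies. It is enough for the messages to dominate a dual solution, and for switchable factors with a tight relaxation a single ordered sweep achieves this. On graph cut energies, MP can find the dual solution itself, guided only by its decoded labels.

Two questions remain. We do not know whether a scheduler that sees only labels exists for high order submodular factors in a suitable canonical form. Also, our three-label example stores linear terms inside pairwise factors, and we do not know whether some simple normal form for multilabel energies avoids the obstruction.

## A Supplementary Material: Proof of Theorem 3

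### A.1 The schedule must depend on the energy

Say that an arc $(u,w)$ *starts* at the first step that updates $m_{u\to w}$ after the unary message of $u$ has been sent. Its start time is $\infty$ if there is no such step. Choose an arc $(p,i)$ that starts last, and let $Q$ be the other four nodes.

Put $h_p=5$, $h_i=0$, and $h_v=-1$ for $v\in Q$. Use symmetric capacities: 5 on $pi$, 2 on every pair in $Q\cup\{i\}$, and 0 between $p$ and $Q$.

The all-zero assignment is the unique minimizer. If $x_i=1$, the unary term at $p$ or the edge $pi$ costs 5, while $Q$ gains at most 4. If $x_i=0$, each node of $Q$ with label 1 pays at least 2 and gains 1, and $x_p=1$ only adds cost.

Until $(p,i)$ starts, $m_{p\to i}=0$, so all messages into $Q\cup\{i\}$ are nonpositive. Every arc within $Q$ that has started then carries a message of at most $-1$.

Once $(p,i)$ has started, all twelve arcs within $Q$ have started. The input to any later update of such an arc is at most $-1+2-2=-1$, so the bound persists. Thus, for $v\in Q$, we have $b_v\le0$ before $(p,i)$ starts and $b_v\le-1+2-3<0$ afterwards. These nodes are always decoded as 1. ∎

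### A.2 Switchability is necessary

Here we write the labels as $\pm1$. For $g:\{-1,1\}^r\to\mathbb R$, let $\bar g$ be its convex envelope on $[-1,1]^r$. A *cell* is a maximal region on which $\bar g$ is affine. The cells are full-dimensional polytopes that cover the cube. Each cell is the convex hull of the cube vertices at which $g$ equals some affine minorant $A$, and $\bar g=A$ exactly on that cell.

**Lemma 7.** *Suppose that $g$ is not switchable, but every restriction of $g$ to a facet of the cube is. Then some cell does not contain the origin.*

*Proof.* Note that $r\ge3$. Suppose that every cell contains the origin. Then $\bar g$ is affine on each segment from the origin to the boundary of the cube.

On a facet of the cube, $\bar g$ is the envelope of a switchable function. By threshold rounding, it is affine on each piece of that facet cut out by the hyperplanes $u_i=\pm u_j$, $i\ne j$. Each region of the cube cut out by these hyperplanes is the cone from the origin over one such piece. So $\bar g$ is affine on each region. Consequently every cell is defined within the cube by inequalities $\pm u_i\pm u_j\ge0$.

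Choose a distribution on cube vertices with mean zero and expected value $\bar g(0)$. The minorant $A$ of any cell has $A(0)=\bar g(0)$, so the support of the distribution lies in every cell. Each defining form $\pm u_i\pm u_j$ is then nonnegative on the support and has mean zero. It therefore vanishes on the support.

Exchange labels so that one support point is $(1,\dots,1)$. All defining inequalities now have the form $u_i\ge u_j$.

For cube vertices $x,y$, take a cell containing $(x+y)/2$, with minorant $A$. Each of $\max(x,y)$ and $\min(x,y)$ arises by applying a single nondecreasing function to all coordinates of this midpoint. Both therefore lie in the cell, and
$$g(\max(x,y))+g(\min(x,y))=A(x)+A(y)\le g(x)+g(y).$$
So $g$ is switchable, a contradiction. ∎

*Proof of Theorem 3(2).* Fix as many variables of $\psi$ as possible while keeping the restriction $g$ non-switchable. The free variables are $u_1,\dots,u_r$, with $r\ge3$.

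By Lemma 7, some cell $P$ misses the origin. Choose a linear functional $\varphi$ that is positive on $P$. After a small perturbation, it has a unique minimizer $s$ on $P$, which is a cube vertex.

Subtract the minorant of $P$ from $\psi$, and add a large affine penalty for changing any fixed variable. The minimizers of the resulting factor are exactly the vertices of $P$, with the other variables at their fixed values. Add the pairwise factors $\mathbf 1[s_ju_j\ne s_{j+1}u_{j+1}]$ for $1\le j<r$.

The assignment $s$ minimizes every factor, so every optimal LP solution is supported on minimizers of every factor. Its mean vector on the free variables lies in $P$ and equals $ts$ for some $t\in[-1,1]$. From $\varphi(ts)\ge\varphi(s)>0$ we get $t=1$. The LP optimum is therefore unique and integral.

Since $P$ is full-dimensional, both labels of each $u_j$ occur among the minimizers of the large factor. The same holds for each pairwise factor containing $u_j$. The fixed variables lie in only one factor, so they always send zero. By induction, every message into $u_1,\dots,u_r$ remains zero under every schedule and damping. ∎

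### A.3 Three labels

Let $Q$ be a set of four variables with labels $\{0,1,2\}$, and let $y,z$ be binary. Write $p_v=\mathbf 1[x_v\ge1]$ and $q_v=\mathbf 1[x_v=2]$. For $v\in Q$ and unordered pairs $vw$ in $Q$, use the factors
$$\begin{aligned}
\theta_{vw}&=-4p_vp_w+200(q_v+q_w), &\theta_{vy}&=600(1-q_v)y,\\
\theta_{yz}&=-2375y+600(1-y)z, &\theta_{zv}&=7(1-z)p_v.
\end{aligned}$$
Each factor is a sum of one-variable terms minus a product of nondecreasing functions of its two variables, so it is submodular. The idea is that the evidence for label 0 cannot pass from $y$ to $z$ until the misleading messages within $Q$ have almost reached full strength.

**The optimum:** The all-zero assignment has energy 0.

* If $y=1$, the energy is at least $4\cdot600-2375-24=1$.
* If $y=0$ and $z=1$, it is at least $600-24$.
* If $y=z=0$ and $k\ge1$ variables in $Q$ are nonzero, it is at least $7k-2k(k-1)=k(9-2k)>0$.

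So $x^*=0$ is the unique minimizer.

**The updates:** Represent a three-label message $M$ by $(m',m'')=(M(1)-M(0),\,M(2)-M(1))$. Use the same notation for inputs $n$ and beliefs $b$. Direct minimization gives the following undamped values, where $n$ is the input from the other variable of the factor.

| Message | Undamped value |
|---|---|
| $vw\to w$ | $m''=200$; and $m'=-4$ if $n'\le0$ |
| $vy\to v$ | $m'=0$ |
| $zv\to v$ | $m''=0$ and $m'\le7$; and $m'=0$ if $n\le0$ |
| $zv\to z$ | $m\le0$ |
| $vy\to y$ | $m\le\max(0,n'')$ if $n'\le0$ |
| $yz\to z$ | $m=0$ if $n\le2375$ |

By the first row, the second component of $m_{vw\to w}$ is always $200t_{vw}$, where $t_{vw}\in[0,1]$ starts at zero and never decreases. Let $S$ be the sum of these twelve numbers, one for each ordered pair.

**While $S\le12-\frac18$:** We claim that

* $m'_{vw\to w}=-4t_{vw}$, and all other messages into $Q$ have $m'=0$;
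* $m_{vy\to y}\le200\sum_wt_{wv}$;
* all messages into $z$ are nonpositive.

These statements hold initially. When they hold, all inputs from $Q$ have $n'\le0$, and all inputs from $z$ are nonpositive. Moreover $n''_{v\to vy}=200\sum_wt_{wv}$ and $n_{y\to yz}\le200S\le2375$. By the table, and because the $t_{vw}$ never decrease, any damped step from such a state preserves the three statements. In particular, $b'_v\le0$ for $v\in Q$.

**Once $S>12-\frac18$:** Every $t_{vw}$ now exceeds $7/8$, permanently. As long as $m'_{vw\to w}=-4t_{vw}$ on all twelve arcs, we have
$$n'_{v\to vw}\le7-2\cdot4\cdot\tfrac78=0,$$
so the next step preserves these equalities. They therefore hold forever, and
$$b'_v\le7-3\cdot4\cdot\tfrac78=-\tfrac72\qquad(v\in Q).$$

At no time does a variable in $Q$ strictly prefer label 0 to label 1. A fixed point has $S=12$, so any run converging to one enters the second regime. In its limit, all four variables strictly prefer label 1 to their optimal label 0. ∎
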